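# A SHORT PROOF OF THE MAXIMUM PRINCIPLE FOR NONSMOOTH DYNAMIC VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The subject of this note is Shao's maximum principle [9, Theorem 1] for locally weakly efficient solutions of control problems with a vector cost, inequality constraints and data that are Lipschitz in the state. For vectors, $y\le z$ means $y_i\le z_i$ for all $i$, and $y\ll z$ means $y_i<z_i$ for all $i$. An *arc* is an absolutely continuous function on $[0,1]$. We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_1$ for the $L^1$ norm.

The proof in [9] rests on Ioffe's multiplier rule in Banach spaces [6] and represents the multipliers by measures. One could instead quote a scalar nonsmooth maximum principle [3], [11], [12], but that only moves the work elsewhere. The simplest direct proof of such a principle known to us is Ioffe's [7], which also covers more general constraints. It relaxes a problem with finitely many controls, penalizes the dynamics, applies subdifferential calculus in $W^{1,1}$, and uses a further compactness argument to reach all controls. The proof below minimizes a smooth function of finitely many variables and then extracts one convergent subsequence of adjoint arcs. It needs no multiplier rule, variational principle, fixed point theorem or nonsmooth calculus in a function space.

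The individual devices are known. Scalarization by a maximum is used in [9]. Fast switching goes back to Gamkrelidze [5]; we use it, and a class of regular controls, as in [7]. Smoothing by convolution is Warga's method [12], and singling out the reference field is the idea of the Łojasiewicz refinement [10]. Finite-dimensional reductions appear in [1], [4], and quadratic penalties in [8]. Our contribution is the arrangement. The competing controls enter only as forcing terms, at the price of a quadratic error which the penalty absorbs. A dense sequence of forcing terms then lets one limit both remove the smoothing and reach all controls.

The problem is

$$
(P):\quad
\begin{aligned}
&\text{minimize: } &&\mathcal F(x,u)=(\mathcal F_1(x,u),\dots,\mathcal F_k(x,u))\\
&\text{subject to: } &&\dot x(t)=\Phi(t,x(t),u(t))\ \text{ a.e.},\quad x(0)\in D,\quad u\in\mathcal U,\\
& &&\mathcal G(x,u)=(\mathcal G_1(x,u),\dots,\mathcal G_l(x,u))\le 0,
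\end{aligned}
$$

where

$$
\mathcal F_i(x,u)=\int_0^1F_i(t,x,u)\,dt+f_i(x(1)),\qquad
\mathcal G_j(x,u)=\int_0^1G_j(t,x,u)\,dt+g_j(x(1)).
$$

Here $x$ is an arc in $R^m$, and $\mathcal U$ is the set of measurable $u:[0,1]\to R^n$ with $u(t)\in U(t)$ a.e. A pair $(x,u)$ is an *admissible process* if all the integrands are integrable and the constraints hold.

**Definition 1:** An admissible process $(x_*,u_*)$ is a *local weakly efficient solution of type (I)* if, for some $\epsilon>0$, no admissible process satisfies both $\|x-x_*\|\le\epsilon$ and $\mathcal F(x,u)\ll\mathcal F(x_*,u_*)$.

Under the assumptions of [9], we obtain the maximum condition against every control in $\mathcal U$. Its version with one null set for all control values follows when the data are jointly measurable in time and control. This proviso is not written in [9], but Remark 1 shows that it cannot simply be omitted.

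For a Lipschitz function $g$, Clarke's generalized derivative and gradient are

$$
g^\circ(z;e)=\limsup_{z'\to z,\ \tau\downarrow0}\frac{g(z'+\tau e)-g(z')}{\tau},\qquad
\partial g(z)=\{\zeta:\langle\zeta,e\rangle\le g^\circ(z;e)\text{ for all }e\}.
$$

Clarke's normal cone to a closed set $C\subset R^d$ is denoted by $N_C$. We use two finite-dimensional facts from [3, Chapter 2].

- (a) The generalized gradient of a maximum of finitely many Lipschitz functions lies in the convex hull of the generalized gradients of the active ones.
- (b) Call $\zeta$ a *proximal normal* to $C$ at $a\in C$ if $\langle\zeta,a'-a\rangle\le O(|a'-a|^2)$ as $a'\to a$ in $C$. A limit of proximal normals at points tending to $a$ belongs to $N_C(a)$. Also, the normal cone to a product is the product of the normal cones.

Fix a smooth probability density $\kappa$ supported in the unit ball, and put $g^\delta(z)=\int g(z+\delta\zeta)\kappa(\zeta)\,d\zeta$. If $g$ is Lipschitz of rank $h$, then $g^\delta$ is smooth and has rank $h$. Moreover $|g^\delta-g|\le h\delta$ and $|D^2g^\delta|\le ch/\delta$, where $c$ does not depend on $g$ or $\delta$. Difference quotients of $g^\delta$ are averages of those of $g$ at points within distance $\delta$. Hence, for scalar $g$,

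$$
\limsup_{N\to\infty}\,\langle\nabla g^{\delta_N}(z_N),e\rangle\le g^\circ(0;e)\qquad\text{if } z_N\to0,\ \delta_N\downarrow0. \tag{1}
$$

A *field* is a map $V:[0,1]\times R^d\to R^d$, measurable in $t$, such that $V(\cdot,0)$ is integrable and $V(t,\cdot)$ is Lipschitz of rank $h(t)$ a.e., with $h\in L^1$. The equation $\dot z=V(t,z)$ then has a unique solution on $[0,1]$ for each initial value. By Gronwall's inequality, such a solution $z$ and any arc $y$ satisfy

$$
\|z-y\|\le e^{\|h\|_1}\max_t\Big|y(t)-z(0)-\int_0^tV(\tau,y(\tau))\,d\tau\Big|. \tag{2}
$$

In the next two lemmas, $V_0,V_1,\dots$ are fields with $V_0(t,0)=0$, and $w_i(t):=V_i(t,0)$. For $q=(a,s)\in R^d\times R^N_+$, let $z_q$ solve

$$
\dot z=V_0(t,z)+\sum_{i=1}^Ns_iw_i(t),\qquad z(0)=a. \tag{3}
$$

Taking $y=0$ in (2) gives $\|z_q\|=O(|q|)$ for fixed $N$.

**Lemma 1:** *For each $N$ there is a constant $K$ with the following property. If $q=(a,s)\in R^d\times R^N_+$ and $s_1+\dots+s_N\le1$, there is a step function $\sigma:[0,1]\to\{0,\dots,N\}$ such that the solution of $\dot y=V_{\sigma(t)}(t,y)$, $y(0)=a$, satisfies $\|y-z_q\|\le K|q|^2$.*

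*Proof.* For $q=0$ take $\sigma=0$. Otherwise put $s_0=1-s_1-\dots-s_N$. Cut $[0,1]$ into $\nu$ equal intervals, and cut each of these into consecutive pieces of lengths $s_0/\nu,\dots,s_N/\nu$. Let $\sigma_\nu$ take the values $0,\dots,N$ on these pieces, and let $y_\nu$ be the corresponding solution. For integrable $b_0,\dots,b_N$, as $\nu\to\infty$,

$$
\int_0^tb_{\sigma_\nu(\tau)}(\tau)\,d\tau\longrightarrow\int_0^t\sum_{i=0}^Ns_ib_i(\tau)\,d\tau\quad\text{uniformly in }t.
$$

This follows from uniform continuity when the $b_i$ are continuous. It extends by density, since both sides are bounded by $\sum\|b_i\|_1$.

Take $b_i=V_i(\cdot,z_q(\cdot))$, and let $h$ be a common rank for $V_0,\dots,V_N$. By (2) and (3),

$$
\begin{aligned}
\limsup_\nu\|y_\nu-z_q\|
&\le e^{\|h\|_1}\int_0^1\Big|\sum_{i=1}^Ns_i\big(V_i(t,z_q)-V_i(t,0)-V_0(t,z_q)\big)\Big|\,dt\\
&\le 2e^{\|h\|_1}\|h\|_1\,\|z_q\|\sum_{i=1}^Ns_i=O(|q|^2).
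\end{aligned}
$$

So $\sigma=\sigma_\nu$ works for large $\nu$. $\square$

**Lemma 2:** *Let $C\subset R^d$ be closed with $0\in C$, and let $\psi:R^d\to R$ be Lipschitz with $\psi(0)=0$. Suppose that for each $N$ there is $c_N\ge0$ such that*

$$
\psi(z_q(1))\ge-c_N|q|^2\quad\text{for all sufficiently small } q\in C\times R^N_+. \tag{4}
$$

*Then there is an arc $p$ such that*

$$
\begin{gathered}
-\dot p(t)\in\partial_z\langle p(t),V_0(t,\cdot)\rangle(0)\ \text{ a.e.},\qquad p(0)\in N_C(0),\qquad -p(1)\in\partial\psi(0),\\
\int_0^1\langle p,w_i\rangle\,dt\le0\quad\text{for all } i\ge1 .
\end{gathered}\tag{5}
$$

*Proof.* Fix $N$, and choose $\rho>0$ so that (4) holds on the compact set $Q=\{q\in C\times R^N_+:|q|\le\rho\}$. Let $z^\delta_q$ solve (3) with $V_0$ replaced by its smoothing $V_0^\delta$ in $z$, and put $J_\delta(q)=\psi^\delta(z_q^\delta(1))$. By (2), there is $K$, independent of $\delta,q,q'$, such that

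$$
\|z^\delta_q-z_q\|\le K\delta,\qquad |J_\delta(q)-\psi(z_q(1))|\le K\delta,\qquad \|z^\delta_{q'}-z^\delta_q\|\le K|q'-q|.
$$

Set $M=c_N+1$, and let $q=(a,s)$ minimize the continuous function $J_\delta(q)+M|q|^2$ on $Q$. By (4),

$$
|q|^2-K\delta\le J_\delta(q)+M|q|^2\le J_\delta(0)\le K\delta .
$$

Thus $q\to0$ as $\delta\to0$. Fix $\delta=\delta_N\le1/N$ so small that $|q|<\rho$, $2M|q|\le1/N$, and $z_N:=z_q^\delta$ satisfies $\|z_N\|\le1/N$. Define $p_N$ by the linear equation

$$
-\dot p_N=A(t)^Tp_N,\qquad -p_N(1)=\nabla\psi^\delta(z_N(1)),\qquad A(t):=D_zV_0^\delta(t,z_N(t)). \tag{6}
$$

For $q'=(a',s')\in Q$, put $\Delta=z^\delta_{q'}-z_N$. Then

$$
\frac d{dt}\langle p_N,\Delta\rangle=\sum_{i=1}^N(s_i'-s_i)\langle p_N,w_i\rangle+\big\langle p_N,\;V_0^\delta(t,z_N+\Delta)-V_0^\delta(t,z_N)-A\Delta\big\rangle .
$$

Since $\delta$ is now fixed, the bound on second derivatives shows that the last term has integral $O(|q'-q|^2)$. Likewise $J_\delta(q')-J_\delta(q)=-\langle p_N(1),\Delta(1)\rangle+O(|q'-q|^2)$. The minimality of $q$ therefore gives

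$$
\langle p_N(0)-2Ma,\;a'-a\rangle+\sum_{i=1}^N(s_i'-s_i)\Big(\int_0^1\langle p_N,w_i\rangle\,dt-2Ms_i\Big)\le O(|q'-q|^2).
$$

Varying $a$ alone, and then increasing one $s_i$ at a time, we find that

$$
p_N(0)-2Ma\ \text{ is a proximal normal to $C$ at } a,\qquad \int_0^1\langle p_N,w_i\rangle\,dt\le\frac1N\quad(i\le N). \tag{7}
$$

Now let $N\to\infty$. Let $h$ and $L$ be the ranks of $V_0$ and $\psi$; they do not depend on $N$. By (6), $|p_N|\le B:=Le^{\|h\|_1}$ and $|\dot p_N|\le Bh$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to an arc $p$, and we keep only this subsequence. Since $2M|a|\le1/N$, (7) and (b) give $p(0)\in N_C(0)$ and the integral inequalities in (5). From (6) and (1) we get $-p(1)\in\partial\psi(0)$.

For the adjoint inclusion, fix $e\in R^d$ and put $g_t=\langle p(t),V_0(t,\cdot)\rangle$. By (6), $\langle-\dot p_N(t),e\rangle$ differs from $\langle\nabla g_t^{\delta_N}(z_N(t)),e\rangle$ by at most $h(t)|e|\,\|p_N-p\|$. So (1) yields

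$$
\theta(t):=\limsup_N\langle-\dot p_N(t),e\rangle\le g_t^\circ(0;e)\quad\text{a.e.}
$$

By Fatou's lemma, $\int_T\langle-\dot p,e\rangle=\lim_N\int_T\langle-\dot p_N,e\rangle\le\int_T\theta$ for every interval $T$. Hence $\langle-\dot p(t),e\rangle\le g_t^\circ(0;e)$ a.e. Both sides are continuous in $e$, so a countable dense set of directions gives $-\dot p(t)\in\partial g_t(0)$ a.e. $\square$

**2. Optimality conditions.** Put $\Psi=(\Phi,F_1,\dots,F_k,G_1,\dots,G_l)$ and $(\varphi_1,\dots,\varphi_{k+l})=(f_1,\dots,f_k,g_1,\dots,g_l)$. The argument $(t,x_*(t),u_*(t))$ is shortened to $[t]$. The Hamiltonian is

$$
H(t,x,p,u,\lambda)=\langle p,\Phi(t,x,u)\rangle-\sum_{i=1}^k\lambda_iF_i(t,x,u)-\sum_{j=1}^l\lambda_{k+j}G_j(t,x,u).
$$

The assumptions are those of [9], with the Lipschitz ranks merged into one function.

(A1): $D$ is closed, the sets $U(t)$ are nonempty and compact, and $\operatorname{Gr}U$ is $\mathcal L\times\mathcal B$ measurable.

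(A2): Each $\varphi_r$ is Lipschitz near $x_*(1)$.

(A3): For each $u\in\mathcal U$ there are finite measurable functions $\epsilon_u>0$ and $h_u\ge0$ such that, for a.e. $t$, the map $\Psi(t,\cdot,u(t))$ is Lipschitz of rank $h_u(t)$ on the ball of radius $\epsilon_u(t)$ about $x_*(t)$. For $u=u_*$, the radius is constant and the rank is integrable.

(A4): For each $u\in\mathcal U$ and each $x$, the map $t\mapsto\Psi(t,x,u(t))$ is measurable.

**Theorem 1.** *Assume (A1)–(A4), and let $(x_*,u_*)$ be a local weakly efficient solution of type (I) for $(P)$. Then there are $\lambda\in R^{k+l}$, with $\lambda\ge0$ and $\sum_r\lambda_r=1$, and an arc $p$ in $R^m$ such that*

$$
-\dot p(t)\in\partial_xH(t,x_*(t),p(t),u_*(t),\lambda)\quad\text{a.e.}, \tag{8}
$$

$$
p(0)\in N_D(x_*(0)),\qquad -p(1)\in\sum_{i=1}^k\lambda_i\partial f_i(x_*(1))+\sum_{j=1}^l\lambda_{k+j}\partial g_j(x_*(1)), \tag{9}
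$$

$$
H(t,x_*(t),p(t),u(t),\lambda)\le H(t,x_*(t),p(t),u_*(t),\lambda)\quad\text{a.e., for every } u\in\mathcal U, \tag{10}
$$

$$
\lambda_{k+j}\,\mathcal G_j(x_*,u_*)=0\qquad(j=1,\dots,l). \tag{11}
$$

*If $(t,v)\mapsto\Psi(t,x_*(t),v)$ is $\mathcal L\times\mathcal B$ measurable on $\operatorname{Gr}U$, then (10) takes the form*

$$
H(t,x_*(t),p(t),u_*(t),\lambda)=\max_{v\in U(t)}H(t,x_*(t),p(t),v,\lambda)\quad\text{a.e.} \tag{12}
$$

*Proof.* The statement is local, so we may take the $\varphi_r$ to be globally Lipschitz. For $z=(\xi,\eta)\in R^m\times R^{k+l}$ and $u\in\mathcal U$, define

$$
\begin{gathered}
V_u(t,z)=\Psi(t,x_*(t)+\xi,u(t))-\Psi[t],\qquad C=(D-x_*(0))\times\{0\},\\
\psi(z)=\max_{1\le r\le k+l}\big\{\eta_r+\varphi_r(x_*(1)+\xi)-\varphi_r(x_*(1))+\gamma_r\big\},
\end{gathered}
$$

where $\gamma_i=0$ for $i\le k$ and $\gamma_{k+j}=\mathcal G_j(x_*,u_*)\le0$. Then $\psi(0)=0$.

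Suppose an arc $y=(\xi,\eta)$ solves $\dot y=V_u(t,y)$ with $y(0)\in C$. Then $x=x_*+\xi$ solves the state equation, $x(0)\in D$, and the integrands of $(P)$ are integrable along $(x,u)$. The terms in the maximum defining $\psi(y(1))$ are the numbers $\mathcal F_i(x,u)-\mathcal F_i(x_*,u_*)$ and $\mathcal G_j(x,u)$. By Definition 1,

$$
\psi(y(1))\ge0\quad\text{for every such $y$ with } \|y\|\le\epsilon. \tag{13}
$$

Call $u\in\mathcal U$ *regular* if $V_u$ agrees with a field for all $z$ in some ball about $0$ that does not depend on $t$. For any $u\in\mathcal U$, the function $V_u(\cdot,z)$ is measurable on $\{t:|z|<\epsilon_u(t)\}$: approximate $x_*$ by step functions and use (A3) and (A4). The sets

$$
E_\nu(u)=\{t:\ \epsilon_u(t)>1/\nu,\ \ h_u(t)+|V_u(t,0)|\le\nu\},\qquad\nu=1,2,\dots,
$$

are thus measurable and cover $[0,1]$. If $E\subset E_\nu(u)$ is measurable, the control $u_E$ equal to $u$ on $E$ and to $u_*$ elsewhere is regular. Indeed, composing $V_{u_E}(t,\cdot)$ with the nearest-point projection onto a small closed ball gives a field of rank $\nu+h_{u_*}$. In particular, $u_0:=u_*$ is regular.

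Since $L^1$ is separable, there are regular controls $u_1,u_2,\dots$ for which the functions $w_i=V_{u_i}(\cdot,0)$ are dense in $\{V_u(\cdot,0):u\text{ regular}\}$. For $i\ge0$, let $V_i$ be a field agreeing with $V_{u_i}$ near $z=0$.

Fix $N$, and let $q\in C\times R_+^N$ be small. The arc $y$ of Lemma 1 has norm $O(|q|)$, so it solves $\dot y=V_u(t,y)$ for the control $u(t)=u_{\sigma(t)}(t)$. By (13),

$$
\psi(z_q(1))\ge\psi(y(1))-O(|q|^2)\ge-O(|q|^2),
$$

which is (4). Lemma 2 now provides an arc satisfying (5). We write it as $\bar p=(p,-\lambda)$, so that

$$
\langle\bar p(t),V_u(t,z)\rangle=H(t,x_*(t)+\xi,p(t),u(t),\lambda)-H(t,x_*(t),p(t),u_*(t),\lambda).
$$

This expression does not depend on $\eta$. The adjoint inclusion in (5) therefore says that $\lambda$ is constant and that (8) holds. By (b), $p(0)\in N_D(x_*(0))$. By (a), the vector $(-p(1),\lambda)\in\partial\psi(0)$ lies in the convex hull of the convex sets $\partial\varphi_r(x_*(1))\times\{e_r\}$ with $\gamma_r=0$, where $e_r$ is the $r$-th coordinate vector. This gives $\lambda\ge0$, $\sum_r\lambda_r=1$, the rest of (9), and (11).

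By (5) and density, $\int_0^1\langle\bar p,V_u(t,0)\rangle\,dt\le0$ for every regular $u$. Given any $u\in\mathcal U$, apply this to $u_E$ with

$$
E=\{t\in E_\nu(u):\langle\bar p(t),V_u(t,0)\rangle>0\}.
$$

It follows that $E$ is null for every $\nu$, which proves (10).

Finally, assume joint measurability. The pairs $(t,v)\in\operatorname{Gr}U$ at which $v$ gives $H$ a larger value than $u_*(t)$ form an $\mathcal L\times\mathcal B$ measurable set. By the projection and selection theorems [2, Theorems III.22 and III.23], such a set has a Lebesgue measurable projection $T\subset[0,1]$ and contains the graph of a measurable function on $T$. Extend this function by $u_*$. Then (10) shows that $T$ is null, which is (12). $\square$

**Remark 1.** In [9] the maximum condition is written as (12). This presupposes some joint measurability, which holds, for example, for Borel or Carathéodory data. With (A4) read literally and nothing added, (12) is false under the continuum hypothesis, as a classical diagonal construction shows.

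List the points $t_\alpha$ of $[0,1]$ and the Borel functions $b_\alpha:[0,1]\to[0,1]$ by the countable ordinals. Choose $\omega(t_\alpha)\in[0,1]\setminus\{b_\beta(t_\alpha):\beta\le\alpha\}$. Then $\omega$ agrees with each measurable function only on a null set. Take $m=n=k=l=1$, $U(t)=[0,1]$, $D=\{0\}$, $\Phi=G_1=f_1=0$ and $g_1=-1$. Let $F_1(t,x,v)$ be $-1$ if $v=\omega(t)$, and $0$ otherwise. Assumptions (A1)–(A4) hold, and every admissible process is optimal. Condition (11) forces $\lambda_2=0$, so $\lambda_1>0$. The left side of (12) vanishes a.e., while the right side equals $\lambda_1$.

**Remark 2.** We have read "admissible control" in (A3) of [9] as "member of $\mathcal U$". The theorem fails if (A3) is imposed only on the controls of admissible processes. Take $m=n=k=l=1$, $U(t)=\{0,1\}$, $D=\{0\}$, $F_1=G_1=0$, $g_1=-1$ and $f_1(x)=-x$. Let $\Phi(t,x,v)$ be $v$ for $x\le0$ and $-v$ for $x>0$. Along any trajectory $|x|$ is nonincreasing, so the only admissible process is $x=0$, $u=0$ a.e. Conditions (8), (9) and (11) give $p\equiv\lambda_1>0$, and (10) fails for $u\equiv1$.
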